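# Advice Taking with Arbitrary Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Michael [2017] proposed an efficient PAC advice taker for totally-prioritized knowledge bases. We remove the restriction on priorities. Every knowledge base with $m$ rules and $c$ conflicting pairs of rules is learned efficiently in $O((m+c+\log(1/\delta))/\varepsilon)$ cycles, which is optimal. The kinds of advice are unchanged, but a counterargument must address the first faulty derivation that the taker lists. Some such convention is unavoidable: if one-way functions exist, then without it efficient advice taking fails even for linearly ordered rules.

## 1 Introduction

*The advice taker is a proposed program for solving problems by manipulating sentences in formal languages.* — McCarthy, 1959

Michael [2017] turned the proposal of McCarthy [1959] into a learning problem. A machine argues from prioritized rules, and an advice giver replies with an invalid rule, a missing rule, or a counterargument. The main result, Theorem 8.1, asserts that an efficient probably approximately conformant (PAC) advice taker exists, given a reasoning oracle, when the giver ranks every two conflicting rules. Its taker places each advised rule above all earlier ones. Later work on machine coaching keeps this ranking by recency [Michael, 2019; Kakas and Michael, 2020; Markos *et al.*, 2022]. We know of no guarantee in that work for partial or cyclic priorities, and of no tight bound on the length of the interaction.

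We make three contributions.

*(i)* We construct an efficient PAC advice taker for **all** knowledge bases, including those with partial or cyclic priorities and recursive first-order rules. It needs at most $\lceil 4(m+2c+\ln(1/\delta))/\varepsilon\rceil$ cycles, and this is optimal up to a constant. The giver's counterarguments must address the first faulty derivation.

*(ii)* If the giver also reports omissions in the order of its own reasoning, we obtain worst-case bounds on every sequence of contexts: $m+2c$ pieces of advice in general, and $O(m\log m)$ for linearly ordered rules. Both are tight.

*(iii)* We examine the giver who chooses freely among permitted replies, as Theorem 8.1 allows. Efficient advice taking is then possible when priorities are total and acyclic and the rules are non-recursive. Dropping any one of these three conditions makes it cryptographically hard. Thus Theorem 8.1 itself needs an additional hypothesis, and the one we add makes its restriction on priorities unnecessary.

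### 1.1 Overview

Sections 2–3 recall the model and analyze its semantics. Section 4 shows what goes wrong with an unconstrained giver. Section 5 proves the main theorem and its optimality, Section 6 gives the worst-case bounds, and Section 7 proves the positive part of *(iii)*.

## 2 The Two Actors and Their Knowledge

*All behaviors must be representable in the system.* — McCarthy, 1959

We use the language of Michael [2017]. A ***context*** $x$ is a finite conflict-free set of variable-free literals, and $\bar\ell$ is the complement of a literal $\ell$. A ***rule*** $\varphi\rightsquigarrow\tau$ has literals and queries in its body, and a literal or an action as its head. Queries are answered by a fixed program $\pi$. Two rules ***conflict*** if they have instances with complementary heads.

A ***knowledge base*** $\kappa=\langle\varrho,\succ\rangle$ is a set of $m\ge1$ rules with an irreflexive antisymmetric relation on conflicting rules. It has $c\le m^2/4$ unordered conflicting pairs. It is ***total*** if $\succ$ orients every such pair, and ***linear*** if it is total and $\succ$ is acyclic. It is ***non-recursive*** if predicate names can be ordered so that each literal head comes after the literals in its body. We write $[g]$ for the rule of an instance $g$, and $g\succ h$ for $[g]\succ[h]$.

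A ***derivation*** in $x$ is a singly-rooted acyclic hypergraph on distinct variable-free terms. Its leaves are literals of $x$ or true queries. Every other vertex is the head of exactly one rule instance, whose body terms are its children. The instance at the root is the ***crown***. A derivation is ***under*** $K$ if its rules lie in $K$; the default is $K=\varrho$.

A derivation $d$ ***rebuts*** an instance $g$ if the root of $d$ is the complement of the head of $g$, and either $d$ is a single leaf or its crown $h$ has $g\not\succ h$. It rebuts a derivation if it rebuts one of that derivation's instances.

Let $E_0=\emptyset$, and let $E_{i+1}$ consist of the derivations whose rebutters are all rebutted by members of $E_i$. The ***grounded extension*** is $E=\bigcup_iE_i$. Call a derivation ***live*** if no member of $E$ rebuts it. For finite frameworks, members of $E$ are live, and a derivation is in $E$ exactly when no live derivation rebuts it [Dung, 1995]. Let $G$ be the set of instances occurring in $E$.

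The taker elaborates $x$ by submitting a list $T$ of derivations in $x$, under rules of its choice.

**Definition 2.1 (Advice Givers).** *An advice giver for $\kappa$ answers $(x,T)$ by the first clause that applies.*

- *(A1) If $T$ uses a rule outside $\varrho$, it names such a rule.*
- *(A2) If an instance in $G$ is applicable in $T$ but absent from $T$, it names the rule of such an instance.*
- *(A3) If a live derivation rebuts a member of $T$, it offers such a derivation.*
- *(A4) Otherwise it accepts $T$.*

These are the clauses of Figure 1 of Michael [2017]. We call an instance ***applicable*** in $T$ if it is the crown of a derivation whose other instances all occur in $T$. Michael's gloss asks only that its body be satisfied. Both readings accept the same elaborations, but Example 4.1 shows that the looser one makes learning with polynomially many cycles impossible.

In each cycle, a context is drawn independently from an unknown distribution, elaborated once, and answered. A taker is ***PAC*** for a class of givers if, given $\varepsilon$ and $\delta$, it halts and, with probability at least $1-\delta$, returns a theory whose elaboration of a fresh context is accepted with probability at least $1-\varepsilon$. As in Michael's Theorem 4.1, training elaborations may be experiments whose actions are not executed.

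Let $N$ bound the number of instances occurring in derivations under $\varrho$ in any one context. As in Michael's Theorem 7.1, calls to $\pi$ take unit time, and we assume that the instances occurring in derivations under a given $K\subseteq\varrho$ can be listed in time polynomial in $N$ and the input size. A taker is ***efficient*** if it and its returned theory run in time polynomial in $1/\varepsilon$, $1/\delta$, $N$, and the sizes of the contexts and the giver. The dependence on $N$ pays for the reasoning that Theorem 8.1 delegates to an oracle. For variable-free rules, $N\le m$ and the listing assumption holds automatically.

**Example 2.1.** *Take the rules $r_0:\top\rightsquigarrow p$, $s_0:\top\rightsquigarrow\neg p$, $r_1:a\rightsquigarrow p$, $s_1:b\rightsquigarrow\neg p$, in increasing priority, where $\top$ is an ordinary literal. In context $\{\top,a\}$ we have $G=\{r_0,r_1\}$, and in $\{\top,b\}$ we have $G=\{s_0,s_1\}$. Let the giver name $r_0$ or $s_0$ whenever it can.*

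*A taker that starts empty and ranks by recency is told $r_1$ at most once, at a time when $s_0$ does not outrank $r_0$. Whenever $s_0$ later outranks $r_0$, it also outranks $r_1$. By this and the symmetric fact, the taker is never right on both contexts.*

The difficulty is that an advised rule need not be the one that decides the conflict.

## 3 What Does the Grounded Extension Contain?

*Declarative sentences have logical consequences [...]* — McCarthy, 1959

Fix $\kappa$ and $x$, and let $L^*$ be the set of literals at roots of members of $E$. A derivation ***respects*** a set $L$ if it contains no complement of a literal in $L$.

Sub-derivations of live derivations are live, and sub-derivations of members of $E_i$ are in $E_i$. Order $E$ by the stage $i$ at which its members enter, then by size, then arbitrarily. In this ***acceptance order*** every derivation follows its proper sub-derivations.

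**Lemma 3.1 (Structure of the Grounded Extension).**

- *(a) $L^*$ contains $x$ and is conflict-free.*
- *(b) A derivation is live if and only if it respects $L^*$.*
- *(c) A derivation is in $E$ if and only if all its literals are in $L^*$.*
- *(d) Let $a\in E$ have literal root $\ell$ and crown $g$, and let $L$ contain the literal roots of all members preceding $a$. Then $g\succ h$ for the crown $h$ of every derivation for $\bar\ell$ that respects $L$.*

*Proof.* Two derivations with complementary roots are not both leaves, so by antisymmetry one rebuts the other. Single leaves are never rebutted. This gives (a).

For (b), a derivation rebutted by a member of $E$ does not respect $L^*$. Conversely, let $d$ contain $\bar\ell$, where $\ell$ is the root of $a\in E$, and let $d'$ be its sub-derivation at $\bar\ell$. Either $a$ rebuts $d'$, or $d'$ rebuts $a$ and is therefore not live. In both cases $d$ is not live.

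For (c), necessity follows from closure under sub-derivations. If all literals of $d$ are in $L^*$, then by (b) no rebutter of $d$ is live, so $d\in E$.

For (d), let $a$ enter at stage $i$. If $g\not\succ h$, the derivation for $\bar\ell$ rebuts $a$, so a member of $E_{i-1}$ rebuts it. That member has its root in $L$, so the derivation does not respect $L$. $\square$

For $K\subseteq\varrho$ and a set $M\supseteq x$ of literals, consider the derivations under $K$ with all literals in $M$. Let $\mathrm{All}_K(M)$ list one of them for each possible crown. We omit $M$ when it contains all literals.

This list is computable in polynomial time. An instance whose head is an action or lies in $M$ is a possible crown exactly when forward chaining from $x$ reaches its body using only literals of $M$ other than its head. Recording the first instance that produces each literal gives the derivation.

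Say that $K$ ***covers*** $x$ if $[g]\in K$ for all $g\in G$.

**Lemma 3.2 (What the Clauses Test).** *Let $T$ consist of derivations under $K\subseteq\varrho$.*

- *(a) Clause (A2) applies if and only if some instance of $G$ is absent from $T$.*
- *(b) $T$ is accepted if and only if its set of instances is $G$.*
- *(c) Suppose that $T$ includes $\mathrm{All}_K(M)$ and has all its literals in $M$. If (A2) names a rule of $K$, then $L^*\not\subseteq M$.*

*Proof.* For (a), take a member of $E$ containing an absent instance. A lowest absent instance in it is applicable.

For (b), the condition of (A3) says that $T\not\subseteq E$. Now $T\subseteq E$ exactly when all instances of $T$ lie in $G$, because no live derivation rebuts an instance in $G$. Combine this with (a).

For (c), the absent instance is the crown of a derivation under $K$ whose non-root literals lie in $M$. Since it is absent from $\mathrm{All}_K(M)$, its head is a literal outside $M$. That head lies in $L^*$. $\square$

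## 4 May the Advice Giver Choose Freely?

*[...] on difficult problems decisive successes or failures come too infrequently.* — McCarthy, 1959

If computation is free, neither the priorities nor the giver's choices matter. We adapt the halving algorithm [Littlestone, 1988].

**Theorem 4.1 (Little Advice Always Suffices).** *For every finite class $\mathcal H$ of knowledge bases, there is a possibly inefficient taker that fails to be accepted at most $m+\log_2|\mathcal H|$ times, on any sequence of contexts and against any giver for any $\kappa\in\mathcal H$.*

*Proof.* Keep the named rules $K$ and a set of candidates, initially $\mathcal H$. Given $x$, choose an inclusion-minimal $M$ such that at least half of the candidates have $L^*\subseteq M$, and submit $\mathrm{All}_K(M)$.

Under (A2), either a new rule is named, or Lemma 3.2(c) eliminates at least half of the candidates. Under (A3), all of $G$ is present, so $L^*\subseteq M$. The offered derivation is live and has root $\bar\ell$ for some $\ell\in M$, so $L^*\subseteq M\setminus\{\ell\}$. By minimality, fewer than half of the candidates remain. $\square$

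The reading of "applicable" matters already here.

**Example 4.1.** *Suppose that (A2) may name any absent instance of $G$ whose body is satisfied in $T$. Take the single context $\{a,o_1,\dots,o_\lambda\}$, the public rules $a\rightsquigarrow p$, $p\rightsquigarrow q$, $q\rightsquigarrow p$, and the rule $a,S\rightsquigarrow q$ for a random $S\subseteq\{o_1,\dots,o_\lambda\}$. All four are in $G$, but no derivation under the public rules contains $q\rightsquigarrow p$.*

*If $T$ uses only public rules, the giver names the first absent public rule. Under (A1) it names the first invalid rule. Each cycle thus tests at most one guess for $S$. After $t$ cycles, the returned elaboration is accepted with probability at most $(t+1)2^{-\lambda}$, whatever the taker's computing power.*

With our reading, the obstacle is computational. The use of pseudorandom functions to rule out learning goes back to Valiant [1984]. Here we must also keep the giver's explanations from exposing the function.

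**Theorem 4.2 (Hardness under Free Choice).** *Assume that one-way functions exist. Choose any two of the conditions total, acyclic, and non-recursive. No efficient taker is PAC for all givers of variable-free, query-free knowledge bases satisfying those two conditions.*

*Proof.* One-way functions yield polynomial-time computable functions $F_k:\{0,1\}^\lambda\to\{0,1\}^\lambda$ that, for a random key $k$, no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage [Goldreich *et al.*, 1986; Håstad *et al.*, 1999].

*The knowledge base.* For $z\in\{0,1\}^\lambda$, the context $x_z$ contains $\top_1,\top_2,o_1,\dots,o_\lambda$, and contains $b_i$ or $\neg b_i$ according to $z_i$. One of three gadgets leaves a literal $u$ derivable but undecided:

- Acyclic and non-recursive: $\top_1\rightsquigarrow u$ and $\top_1\rightsquigarrow\neg u$, unranked.
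- Total and non-recursive: $(\top_1\rightsquigarrow u)\succ(\top_1\rightsquigarrow\neg u)\succ(\top_2\rightsquigarrow u)\succ(\top_2\rightsquigarrow\neg u)\succ(\top_1\rightsquigarrow u)$.
- Total and acyclic: $(u'\rightsquigarrow\neg u)\succ(\top_1\rightsquigarrow u)$ and $(u\rightsquigarrow\neg u')\succ(\top_1\rightsquigarrow u')$.

The *public* rules are those of the gadget and, for each $i\le\lambda$,
$$\alpha_i:\top_1\rightsquigarrow p_i,\qquad \beta_i:\top_1\rightsquigarrow\neg p_i,\qquad \gamma_i:\top_2\rightsquigarrow p_i .$$

Write $F_k$ as a polynomial-size circuit of binary AND and OR gates over the literals $b_i,\neg b_i$, with outputs $v_1,\dots,v_\lambda$. Give each node $v$ a fresh literal $w_v$. The *secret* rules derive $w_v$ from its inputs, with one rule for an input node or an AND gate and two for an OR gate. They also include $\eta_i:w_{v_i}\rightsquigarrow\neg p_i$. Add $u$ and a set $S\subseteq\{o_1,\dots,o_\lambda\}$ to the body of every secret rule. Orient the conflicts on $p_i$ by the order $\eta_i,\gamma_i,\beta_i,\alpha_i$, highest first. With $y=F_k(z)$, the rule $\eta_i$ occurs in a derivation exactly when $y_i=1$.

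*The grounded extension.* We claim that $L^*$ equals $M=x_z\cup\{p_i:y_i=0\}$. If $y_i=0$, nothing rebuts $\gamma_i$, so $M\subseteq L^*$.

Suppose that some member of $E$ has its root outside $M$, and let $g$ be the crown of the first such member. Its body lies in $M$, so $g$ is public with body $\top_1$ or $\top_2$. By Lemma 3.1(d), $g$ outranks the crown of every opposing derivation that respects $M$. This fails for the gadget rules by inspection. It fails for $\beta_i$ because of $\gamma_i$, and for $\alpha_i,\gamma_i$ with $y_i=1$ because of $\eta_i$. The claim follows, and $G=\{\alpha_i,\gamma_i:y_i=0\}$.

*The giver.* Under (A1), name the first invalid rule. Under (A2), name the first absent member of $G$ in the order $\alpha_1,\gamma_1,\alpha_2,\dots$. Under (A3), offer the one-rule derivation $\beta_i$ for the least $i$ with $y_i=1$ and $\alpha_i$ present, if there is one. This derivation is live and rebuts $\alpha_i$. Make all remaining choices by a fixed procedure. The giver has size polynomial in $\lambda$.

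Call $T$ a *hit* if $\{i:\alpha_i\text{ occurs in }T\}=\{i:y_i=0\}$. Every accepted elaboration is a hit. If $T$ is not a hit and uses no secret rule, the answer can be computed from $T$ and $y$ alone.

*The distinguisher.* Given an oracle $O$, run the supposed taker with $\varepsilon=\delta=1/2$, clocked by its polynomial time bound. In each cycle draw a uniform $z$ and put $y=O(z)$. Output 1 if $T$ is a hit. Otherwise answer as above, treating every non-public rule as invalid. Finally, test the returned theory, also clocked, for a hit on one more context. Output 0 if no hit occurs.

If $O$ is random, the values $z$ are distinct except with negligible probability. On a new $z$, a hit has probability $2^{-\lambda}$. So the output is 1 with negligible probability.

If $O=F_k$, choose $S$ uniformly. The simulation is independent of $S$, so it encounters a secret rule with probability at most $\mathrm{poly}(\lambda)2^{-\lambda}$. Until that event or a hit, it coincides with the real interaction, in which the final elaboration is accepted with probability at least $1/4$. So the output is 1 with probability at least $1/4-o(1)$, a contradiction. $\square$

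The third gadget gives linear knowledge bases, so it falls within the scope of Michael's Theorem 8.1. That theorem's oracle does not help when applied to variable-free rules, such as those advised here, since it is then computable in polynomial time. Using it to run arbitrary programs would make computation free, which is the setting of Theorem 4.1.

## 5 An Advice Taker for Every Knowledge Base

*Advantage can be taken of previous knowledge.* — McCarthy, 1959

The giver of Theorem 4.2 attacks the weak rule $\alpha_i$ even if the taker rests its case on $\gamma_i$. The following convention lets the taker say which argument should be examined first.

**Definition 5.1 (Orderly Givers).** *A giver is **orderly** if, under (A3), its derivation rebuts the first member of $T$ that is not in $E$.*

Michael's elaborations are sets, so attention to the order in which they are written is an addition to the protocol. The choice of rule under (A2), and the choice among rebutters under (A3), remain adversarial.

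Let $W^*$ be the set of ordered pairs $(r,s)$ of conflicting rules with $r\not\succ s$, so that $|W^*|\le2c$. The taker's ***state*** is a set $K\subseteq\varrho$ of rules and an estimate $W\subseteq K\times K$ of $W^*$.

Let $g$ be an instance occurring in a derivation under $K$, with literal head $\ell$. Its ***rivals*** at a set $L$ are the crowns of the derivations for $\bar\ell$ under $K$ that respect $L$. They are computable by the forward chaining of Section 3. The instance $g$ is ***eligible*** at $L$ if:

- its body literals are in $L$, and $\ell,\bar\ell\notin L$;
- $([g],[h])\notin W$ for every rival $h$ of $g$ at $L$.

Starting from $L_0=x$, the taker repeatedly picks an instance $g_j$ eligible at $L_{j-1}$, by a fixed rule, and adds its head $\ell_j$ to obtain $L_j$. It stops at a conflict-free set $L_q$ at which nothing is eligible. The ***step*** $a_j$ is the derivation with crown $g_j$ assembled from $g_1,\dots,g_j$. Define two lists:

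- the ***prediction*** is $a_1,\dots,a_q$ followed by $\mathrm{All}_K(L_q)$;
- the ***probe*** is $a_1,\dots,a_q$ followed by $\mathrm{All}_K$.

The tail of the probe prevents (A2) from naming a known rule. Its head directs (A3) to the first wrong step.

**Lemma 5.1 (The First Wrong Step).** *Let $a_j$ be the first step outside $E$, and let $d$ be a live rebutter of $a_j$. Then $d$ has root $\bar\ell_j$ and a crown $h$ with $([g_j],[h])\in W^*$. If $d$ is under $K$, this pair is not in $W$.*

*Proof.* The instances $g_1,\dots,g_{j-1}$ lie in $G$, so $d$ rebuts $g_j$. Since $\bar\ell_j\notin x$, it has a crown $h$, and $g_j\not\succ h$. By Lemma 3.1(b), $d$ respects $L^*\supseteq L_{j-1}$. If $d$ is under $K$, then $h$ was a rival of $g_j$ when $g_j$ was eligible. $\square$

**Lemma 5.2 (No Step Is Missed).** *If $W\subseteq W^*$, $K$ covers $x$, and all steps are in $E$, then the prediction is accepted.*

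*Proof.* We have $L_q\subseteq L^*$. Suppose the inclusion is strict. Take the first member of $E$ whose root is a literal $\ell\notin L_q$, and let $g$ be its crown. This derivation is under $K$, the body literals of $g$ lie in $L_q$, and $\bar\ell\notin L_q$ by Lemma 3.1(a). By Lemma 3.1(d), $g$ outranks all its rivals at $L_q$. Since $W\subseteq W^*$, it is eligible, a contradiction.

Thus $L_q=L^*$. By Lemma 3.1(c) and coverage, the prediction's set of instances is $G$. $\square$

**Theorem 5.1 (An Efficient PAC Advice Taker for Arbitrary Priorities).** *For every $\pi$, there is an efficient deterministic taker that is PAC for all orderly givers of all knowledge bases. Without knowing $m$ or $c$, it always halts within*
$$\left\lceil\frac{4\,(m+2c+\ln(1/\delta))}{\varepsilon}\right\rceil$$
*cycles.*

*Proof.* Start with $K=W=\emptyset$, and submit the probe in each cycle. Under (A2), add the named rule to $K$. Under (A3), if the offered derivation $d$ has root $\bar\ell_j$ for some $j$, add its rules to $K$ and add $([g_j],[h])$ to $W$, where $h$ is its crown. In all other cases keep the state.

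*Updates are sound.* If a live $d$ has root $\bar\ell_j$, then $\ell_j\notin L^*$, so some step is outside $E$. The giver is orderly, so $d$ rebuts the first such step. The heads of the steps are distinct, so by Lemma 5.1 that step is $a_j$, and the added pair lies in $W^*$. Hence $K\subseteq\varrho$ and $W\subseteq W^*$ throughout, and the state changes at most $m+2c$ times.

*The state changes whenever the prediction would not be accepted.* If $K$ does not cover $x$, then (A2) applies to the probe, and by Lemma 3.2(c) it names a new rule. If $K$ covers $x$, the probe contains all of $G$, and by Lemma 5.2 some step is outside $E$. Then (A3) applies, and by Lemma 5.1 it supplies a new rule or a new pair.

*Stopping.* We use an online-to-batch argument in the manner of Littlestone [1989]. Let $u_t$ be the number of state changes in the first $t$ cycles. Stop at the first $\tau\ge1$ with
$$\tau\ge4(u_\tau+\ln(1/\delta))/\varepsilon .$$
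This happens within the stated bound.

Let $p_t$ be the probability, over a fresh context, that the prediction of the state at the start of cycle $t$ is not accepted. Conditioned on the past, the state changes in that cycle with probability at least $p_t$. Therefore
$$\mathbb E\big[e^{-(u_t-u_{t-1})}\mid\text{past}\big]\le1-(1-1/e)p_t\le e^{-p_t/2},$$
and $\exp(\frac12\sum_{i\le t}p_i-u_t)$ is a supermartingale starting at 1. Since $\tau$ is bounded, optional stopping and Markov's inequality give, with probability at least $1-\delta$,
$$\sum_{t\le\tau}p_t\le2(u_\tau+\ln(1/\delta))\le\varepsilon\tau/2 .$$

*The returned theory.* Given $x$, compute the predictions of the $\tau$ states, and return one whose set of instances is most frequent. By Lemma 3.2(b), it is accepted unless at least half of these predictions are not. On the event above, Markov's inequality bounds the probability of this by $2\sum_tp_t/\tau\le\varepsilon$. All computations are polynomial, since there are at most $N$ steps in each context. $\square$

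The number of cycles does not depend on the size of the contexts, the length of the rules, or the number of their instances. A matching lower bound follows by the method of Ehrenfeucht *et al.* [1989].

**Theorem 5.2 (Optimality).** *Let $k\ge1$, $\varepsilon\le1/16$ and $\delta\le1/8$. Every taker that is PAC for orderly givers of variable-free total knowledge bases with $m=2k$ and $c=k^2$ needs $\Omega((m+c+\log(1/\delta))/\varepsilon)$ cycles.*

*Proof.* Take the rules $a_i\rightsquigarrow p$ and $b_j\rightsquigarrow\neg p$ for $i,j\le k$, and orient their conflicts by independent fair coins. Give each context $\{a_i,b_j\}$ probability $8\varepsilon/c$, and give the rest to the empty context. Let (A1) name the first invalid rule. Answers in $\{a_i,b_j\}$ then depend only on that pair's coin, and no elaboration is accepted under both outcomes.

Condition on the interaction, and match each orientation of the unseen pairs with its reversal. The errors of the returned theory under these two orientations sum to at least the mass of the unseen nonempty contexts. So, with conditional probability at least $1/2$, the error is at least half of that mass.

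Suppose there are at most $t$ cycles. If $t\le c/(32\varepsilon)$, the expected number of nonempty draws is at most $c/4$. With probability at least $1/2$, the unseen mass is then at least $4\varepsilon$. The taker fails with probability at least $1/4>\delta$, so we must have $t>c/(32\varepsilon)$.

Also, all draws are empty with probability at least $(1-8\varepsilon)^t\ge e^{-16\varepsilon t}$. Hence $\delta\ge\frac12e^{-16\varepsilon t}$. The two bounds, together with $m\le2c$, prove the claim. $\square$

## 6 How Often Must the Advice Giver Intervene?

*This makes it easier to have after-thoughts.* — McCarthy, 1959

With a second convention, the taker needs neither probes nor independent contexts.

**Definition 6.1 (Methodical Givers).** *An orderly giver is **methodical** if, under (A2), it finds the first member of $E$ in acceptance order whose crown is absent from $T$, and reports that crown with its rule.*

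Advice taking now reduces to learning the relation $W^*$ from counterexamples.

**Lemma 6.1 (Every Piece of Advice Is Informative).** *In any state $(K,W)$, if a methodical giver does not accept the prediction, the taker can efficiently find either a rule in $\varrho\setminus K$, or a pair of rules of $K$ that lies in exactly one of $W$ and $W^*$.*

*Proof.* Suppose that (A3) is used. If all steps were in $E$, the whole prediction would be, by Lemma 3.1(c). So the first member outside $E$ is a step, and Lemma 5.1 applies.

Suppose that (A2) reports the crown $g$ of $a\in E$. We may assume $[g]\in K$. The crowns of the members preceding $a$ all occur in the prediction. Hence their literal roots lie in $L_q$, the derivation $a$ is under $K$, and its non-root literals lie in $L_q$. Since $g$ is absent from $\mathrm{All}_K(L_q)$, its head is a literal $\ell\notin L_q$. By Lemma 3.1(d), $g$ outranks every rival at $L_q$.

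If $\bar\ell\notin L_q$, then $g$ is ineligible only because $([g],[h])\in W$ for some rival $h$. Any such pair is outside $W^*$.

Otherwise $\bar\ell=\ell_j$ for some $j$, since $\ell\in L^*$ excludes $\bar\ell\in x$. The step $a_j$ respects the conflict-free set $L_q$, so $g\succ g_j$ and $([g_j],[g])\in W^*$. Moreover, $a$ respects $L_{j-1}$, because its non-root literals lie in $L_q$ and $\bar\ell\notin L_{j-1}$. So $g$ was a rival of $g_j$ at $L_{j-1}$, and $([g_j],[g])\notin W$. $\square$

For linear knowledge bases, the remaining task is sorting from counterexamples. Its geometric solution goes back to Kahn and Saks [1984], and is developed by Alon *et al.* [2026]. For an efficient version we use the deterministic cutting-plane method of Vaidya [1996]. Given a separation oracle for a convex set $C\subseteq[0,1]^k$ containing a ball of radius $\rho$, it queries a point of $C$ within $O(k\log(k/\rho))$ calls, using polynomially many arithmetic operations.

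**Theorem 6.1 (Tight Bounds on Advice).** *Against methodical givers, on every sequence of contexts, there are deterministic takers that use polynomially many operations per cycle, submit only conflict-free elaborations, and fail to be accepted at most:*

- *(a) $m+2c$ times, for arbitrary knowledge bases;*
- *(b) $O(m\log m)$ times, for linear knowledge bases with $m\ge2$.*

*In the worst case, every taker, even a randomized one, incurs $\Omega(m^2)$ and $\Omega(m\log m)$ expected failures, respectively.*

*Proof.* For (a), start with $K=W=\emptyset$, submit predictions, and add whatever Lemma 6.1 supplies. Inductively $W\subseteq W^*$, so each supplied pair lies in $W^*\setminus W$.

For (b), run Vaidya's method in a dimension $k\ge|K|$, assigning coordinates to rules as they are learned. Start with $k=2$, and double $k$ and restart the method whenever $|K|$ exceeds it. Sort $K$ by the current query point $v$, with larger coordinates higher and ties broken in a fixed way. Let $W$ contain the conflicting pairs $(r,s)$ with $s$ above $r$, and submit predictions.

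A pair from Lemma 6.1 identifies rules with $r\succ s$ and $v_r\le v_s$. Answer the pending oracle call with the cut $y_r-y_s\ge v_r-v_s$. At any time, all cuts so far are valid for
$$C=\{y\in[0,1]^k: y_r>y_s\text{ whenever }r,s\in K\text{ and }r\succ s\},$$
and all answered query points lie outside $C$. Evenly spaced coordinates show that $C$ contains a ball of radius $\Omega(1/k)$. So there are $O(k\log k)$ cuts for each $k$, and $O(m\log m)$ in total. At most $m$ further failures supply rules.

For the lower bounds, use the rules of Theorem 5.2. With independent orientations, present each of the $k^2$ nonempty contexts once. For linear priorities, take $k=2^t-1$, fix the order of the negative rules, and place each positive rule independently and uniformly in one of the $2^t$ gaps. Present the $t$ comparisons of a binary search for each positive rule. In both cases every context has a fresh fair coin as its outcome, so the taker fails on it with probability at least $1/2$. The expected numbers of failures are at least $k^2/2$ and $kt/2$. $\square$

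In (b), the taker reasons with an ordinary linear knowledge base. Indeed, Lemmas 5.1 and 5.2, applied with that knowledge base as the target, show that each prediction has exactly the instances of its grounded extension.

## 7 When Is No Convention Needed?

*The meaning of declaratives is much less dependent on their order than is the case with imperatives.* — McCarthy, 1959

Theorem 4.2 leaves open the case in which all three of its conditions hold. There the taker can locate its first wrong step statistically, by subtracting the outcomes of two experiments. It then demotes the responsible rule, as in the level-based algorithm for decision lists [Helmbold *et al.*, 1990].

**Theorem 7.1 (Efficiency under Free Choice).** *There is an efficient taker that, given $N$, is PAC for all givers of linear non-recursive knowledge bases.*

*Proof.* We first show that every live derivation is in $E$. Otherwise, by Lemma 3.1(c), some literal $\ell\notin L^*$ occurs in a live derivation. Choose one with the earliest predicate name. By Lemma 3.1(b), $\bar\ell\notin L^*$ too. Among the live derivations for $\ell$ or $\bar\ell$, take one, $a$, with a $\succ$-maximal crown. Its non-root literals have earlier names and so lie in $L^*$. Thus no live derivation rebuts its other instances. By totality and maximality, none rebuts its crown. Hence $a\in E$, a contradiction.

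*The state.* Fix a linear order extending $\succ$, and let $\mathrm{rk}(r)$ be the position of $r$ within $K$, counted from the top. The taker keeps positive integer levels with the invariant $\mathrm{lev}(r)\le\mathrm{rk}(r)$. Adding a rule at level 1 preserves the invariant. Let $W$ contain the conflicting pairs $(r,s)$ with $\mathrm{lev}(r)>\mathrm{lev}(s)$. Two facts hold when $K$ covers $x$.

First, *if $a_j$ is the first step outside $E$, then $\bar\ell_j\in L^*$ and $\mathrm{lev}([g_j])<\mathrm{rk}([g_j])$.* The live rebutter of Lemma 5.1 is in $E$, hence under $K$. Its crown $h$ therefore satisfies
$$\mathrm{lev}([g_j])\le\mathrm{lev}([h])\le\mathrm{rk}([h])<\mathrm{rk}([g_j]).$$

Second, *if all steps are in $E$, the prediction is accepted.* Otherwise $L_q\subsetneq L^*$; take $\ell\in L^*\setminus L_q$ with the earliest name. Consider the instances occurring in derivations under $K$ that have head $\ell$ or $\bar\ell$ and body literals in $L_q$. There is one, by coverage. Let $g$ be one of least level. Since $L_q$ and $L^*$ agree on earlier names, the proper sub-derivations of a derivation witnessing a rival of $g$ at $L_q$ respect $L^*$. They are thus in $E$, and their literal roots lie in $L_q$. So every rival is among the instances considered, and $g$ is eligible, a contradiction.

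*The experiments.* For $0\le j\le q$, let $T_j=\mathrm{All}_K(M_j)$, where $M_j$ contains all literals except $\bar\ell_1,\dots,\bar\ell_j$. Let $\chi_j$ indicate that (A2) applies to $T_j$.

If $x$ is not covered, every $\chi_j$ equals 1. If it is covered, then $\chi_j=1$ exactly when some $\bar\ell_i$ with $i\le j$ lies in $L^*$. By the first fact and Lemma 3.1(a), this happens exactly when one of $a_1,\dots,a_j$ is outside $E$. Thus $\chi_j-\chi_{j-1}$ indicates that $x$ is covered and $a_j$ is the first wrong step.

Let $\Delta_r$ be the probability that $x$ is covered and the crown of the first wrong step is an instance of $r$. In one cycle, choose $j\in\{1,\dots,N\}$ and $\sigma\in\{0,1\}$ uniformly. If $j\le q$, submit $T_{j-\sigma}$ and put $X_{[g_j]}=(-1)^\sigma\chi_{j-\sigma}$. Otherwise submit $T_0$. Set all remaining $X_r$ to 0. Then $|X_r|\le1$ and $\mathbb E X_r=\Delta_r/(2N)$.

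*The taker.* Start with $K=\emptyset$. In stage $i=1,2,\dots$, put $\delta_i=\delta/2^{i+1}$ and proceed as follows.

1. Submit $T_0$ for $\lceil(2/\varepsilon)\ln(1/\delta_i)\rceil$ cycles. If (A2) names a rule, it is new by Lemma 3.2(c); add it at level 1 and start the next stage. If no rule is named and $K=\emptyset$, halt.
2. Put $\theta=\varepsilon/(8N|K|)$, and average each $X_r$ over $\lceil2\theta^{-2}\ln(2|K|/\delta_i)\rceil$ cycles. If some $r$ with $\mathrm{lev}(r)<|K|$ has average above $\theta$, increase its level by 1 and start the next stage. Otherwise halt.

On halting, return the prediction procedure. Each non-final stage increases the sum of the levels by 1, so there are at most $m^2+1$ stages, and the running time is polynomial.

By Hoeffding's inequality and a union bound, the following hold throughout with probability at least $1-\delta$. Part 1 finds a rule whenever uncovered contexts have mass above $\varepsilon/2$, and all averages are within $\theta$ of their means. An average above $\theta$ then implies $\Delta_r>0$, so $\mathrm{lev}(r)<\mathrm{rk}(r)\le|K|$ by the first fact. Hence the invariant persists, and at termination all averages are at most $\theta$. This gives $\Delta_r\le4N\theta=\varepsilon/(2|K|)$ for every $r\in K$. By the second fact, the error is at most $\varepsilon/2+\sum_r\Delta_r\le\varepsilon$. $\square$

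For variable-free rules, $q\le|K|$, so the taker can use $|K|$ in place of $N$.

## 8 Conclusions

*In particular, the improving mechanism should be improvable.* — McCarthy, 1959

Total priorities are neither necessary nor, if one-way functions exist, sufficient for efficient advice taking. When counterarguments address the first faulty derivation, every knowledge base can be learned efficiently, in an optimal number of cycles.

The value of locating the first wrong step is familiar from algorithmic debugging [Shapiro, 1983] and from the learning of chain-of-thought verifiers [Balcan *et al.*, 2026]. Computational gaps between stepwise and end-to-end supervision are also known for autoregressive models [Joshi *et al.*, 2025; Doron-Arad *et al.*, 2026]. In the gap between Theorems 4.2 and 5.1, both givers supply correct and complete counterarguments, and differ only in which derivation they attack.

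Two questions remain open. The theory returned in Theorem 5.1 is a vote among reasoning procedures, and we do not know whether a single knowledge base can be found efficiently. We have also assumed that all advice is correct. The reduction in Lemma 6.1 suggests asking whether the tolerance to false counterexamples obtained by Alon *et al.* [2026] extends to advice taking.

## References

[Alon *et al.*, 2026] N. Alon, S. Moran, and S. Moran. Sorting from Counterexamples. arXiv:2608.21579, 2026.

[Balcan *et al.*, 2026] M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, and D. Sharma. Verify to Amplify: Improving Reasoning via Learned Chain-of-Thought Verification. arXiv:2603.03538, 2026.

[Doron-Arad *et al.*, 2026] I. Doron-Arad, I. Mehalel, and E. Mossel. A Theory of Online Learning with Autoregressive Chain-of-Thought Reasoning. arXiv:2605.06819, 2026.

[Dung, 1995] P. M. Dung. On the Acceptability of Arguments and its Fundamental Role in Nonmonotonic Reasoning, Logic Programming and n-Person Games. *Artificial Intelligence*, 77(2):321–357, 1995.

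[Ehrenfeucht *et al.*, 1989] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A General Lower Bound on the Number of Examples Needed for Learning. *Information and Computation*, 82(3):247–261, 1989.

[Goldreich *et al.*, 1986] O. Goldreich, S. Goldwasser, and S. Micali. How to Construct Random Functions. *Journal of the ACM*, 33(4):792–807, 1986.

[Håstad *et al.*, 1999] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A Pseudorandom Generator from any One-way Function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

[Helmbold *et al.*, 1990] D. Helmbold, R. Sloan, and M. Warmuth. Learning Nested Differences of Intersection-Closed Concept Classes. *Machine Learning*, 5:165–196, 1990.

[Joshi *et al.*, 2025] N. Joshi *et al.* A Theory of Learning with Autoregressive Chain of Thought. In *Proceedings of COLT*, 2025.

[Kahn and Saks, 1984] J. Kahn and M. Saks. Balancing Poset Extensions. *Order*, 1:113–126, 1984.

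[Kakas and Michael, 2020] A. Kakas and L. Michael. Abduction and Argumentation for Explainable Machine Learning: A Position Survey. arXiv:2010.12896, 2020.

[Littlestone, 1988] N. Littlestone. Learning Quickly When Irrelevant Attributes Abound. *Machine Learning*, 2:285–318, 1988.

[Littlestone, 1989] N. Littlestone. From On-Line to Batch Learning. In *Proceedings of COLT*, 1989.

[Markos *et al.*, 2022] V. Markos, M. Thoma, and L. Michael. Machine Coaching with Proxy Coaches. *CEUR Workshop Proceedings*, 3208, 2022.

[McCarthy, 1959] J. McCarthy. Programs with Common Sense. In *Proceedings of the Teddington Conference on the Mechanization of Thought Processes*, 1959.

[Michael, 2017] L. Michael. The Advice Taker 2.0. In *Proceedings of the 13th International Symposium on Commonsense Reasoning*, 2017.

[Michael, 2019] L. Michael. Machine Coaching. In *Proceedings of the IJCAI Workshop on Explainable Artificial Intelligence*, 2019.

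[Shapiro, 1983] E. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.

[Vaidya, 1996] P. Vaidya. A New Algorithm for Minimizing Convex Functions over Convex Sets. *Mathematical Programming*, 73:291–341, 1996.

[Valiant, 1984] L. Valiant. A Theory of the Learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
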